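# Economic lot-sizing with remanufacturing: the limits of reformulation for branch-and-bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to solve the economic lot-sizing problem with remanufacturing is to tighten its MIP formulation and then apply branch-and-bound. We prove unconditional limits on this approach, for LP-based trees that branch on one integer variable at a time. Let $T$ be the number of periods.

The first result concerns separate set-ups and time-invariant costs. It covers formulations in which, at lot-for-lot plans, the slacks are affine in the demands and the integer variables do not depend on the demands. The natural, shortest path and $(l,S,WW)$ formulations are of this kind. On almost every instance of a simple family, any such formulation of polynomial size needs $2^{\Omega(T/\log T)}$ leaves, and $2^{\Omega(T)}$ if only the set-up variables are integer.

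The second result concerns time-varying costs, with separate or joint set-ups. It covers every polynomial-size formulation whose constraints do not depend on the costs, whatever its integer variables and however it depends on demands and returns. In the worst case, $2^{\Omega(T/\log^2T)}$ leaves are needed even to bring the relative gap below a threshold of order $1/\log^4T$. Complete enumeration takes at most $4^T$ leaves, so all exponents are optimal up to logarithmic factors.

**Keywords:** Lot-sizing, remanufacturing, branch-and-bound, extended formulations, lower bounds

## 1 Introduction

In lot-sizing with remanufacturing, a firm meets known demands over $T$ periods by making new items or by restoring used items that customers have sent back. It pays for set-ups, for production, and for stocks of returns and of serviceable items. The two processes have either separate set-ups (ELSRs) or a joint one (ELSRj), as in Teunter et al. (2006).

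Retel Helmrich et al. (2010) prove that both variants are NP-hard; for ELSRs, see also Van den Heuvel (2004). They then develop shortest path formulations and valid inequalities, which speed up branch-and-bound greatly in many of their experiments. We ask how much further reformulation can go. NP-hardness gives only a conditional answer and does not say how large the trees must be.

We give two unconditional answers. In both, the tree branches on single integer variables, prunes with LP bounds, and may be chosen optimally for each instance. Let $S\ge T$ bound the size of the formulation, and let $c>0$ be a small absolute constant.

Theorem 5 uses the time-invariant costs of the hardness proof of Retel Helmrich et al. It applies to *affine* formulations, a class that contains their natural, shortest path and $(l,S,WW)$ formulations and is closed under lift-and-project on the set-up variables. Fix a suitable return quantity, and let half of the demands be 1 and half be 2, in random order. If $S\le2^{cT}$, then with high probability more than $2^{cT/\log S}$ leaves are needed. If only set-up variables are integer, more than $2^{cT}$ are needed.

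Theorems 6 and 10 allow the formulation to depend on demands and returns in any way, provided that its constraints do not depend on the costs. For $S\le2^{c\sqrt T}$, we construct demands and returns for which every such formulation has a bad time-varying cost vector: trees with $2^{cT/\log^2S}$ leaves still leave a relative gap of $c/\log^4S$.

Cunha and Melo (2016) and Syed Ali (2016) study further formulations of the problem, and Arulselvan et al. (2022) exclude an FPTAS unless P = NP. Exponential lower bounds on branch-and-bound go back to Jeroslow (1974) and Chvátal (1980). Dey et al. (2023) prove such bounds for general split disjunctions, and Dey and Shah (2022) do so for classic lot-sizing. These results concern a given formulation, and the last two allow stronger branching than we do.

Bounds that hold for all formulations originate with Yannakakis (1991) and Fiorini et al. (2015). Later ones include Pokutta and Van Vyve (2013) for knapsack, Göös, Jain and Watson (2018) for stable sets, and the recent preprint arXiv:2612.35578. Closest to our second result are Cevallos et al. (2018) and Schade et al. (2024). The latter show that some $n$-item knapsack sets need $\Omega(n/\log^2n)$ integer variables in every formulation of size below $2^{cn/\log n}$. Such theorems do not bound tree size. Many integer variables need not force a large tree, and a tree that changes with the costs does not define one extended formulation. To our knowledge, no published bound on tree size for lot-sizing covers arbitrary reformulations.

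Our proofs borrow tools from communication complexity, which we credit where they are used. The main difficulty is the nearly linear exponent in Theorem 6. The usual encoding of a quadratic function of $m$ bits takes $m^2$ periods, so one copy gives an exponent of order at most $\sqrt T$. We use many copies with $m=O(\log S)$. We show that a small tree resolves at most half of them and that the LP gaps of the others add up, even when the formulation links the copies.

Section 2 defines the problem and the trees, and Section 3 collects the combinatorial tools. Section 4 treats time-invariant costs and Section 5 treats cost-independent formulations. Section 6 concludes.

## 2 The problem and the solution method

### 2.1 Separate and joint set-ups

Period $t$ has demand $d_t$ and returns $r_t$. A *plan* for ELSRs consists of production quantities $x^m_t,x^r_t\ge0$, stocks $I^s_t,I^r_t\ge0$ and set-ups $y^m_t,y^r_t\in\{0,1\}$, such that

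$$I^s_t=I^s_{t-1}+x^m_t+x^r_t-d_t,\qquad I^r_t=I^r_{t-1}+r_t-x^r_t,\qquad I^s_0=I^r_0=0,$$

and each process produces only when it is set up. The cost of a plan is

$$\sum_{t=1}^T\big(K^m_ty^m_t+K^r_ty^r_t+p^m_tx^m_t+p^r_tx^r_t+h^s_tI^s_t+h^r_tI^r_t\big).$$

All parameters are nonnegative, and OPT is the minimum cost. In ELSRj, a single set-up $y_t$ with cost $K_t$ serves both processes.

The following exchange argument comes from the proof of Theorem 1 of Retel Helmrich et al. (2010).

**Lemma 1** *Consider ELSRs with time-invariant unit production costs, set-up costs at most 1, and $h^s_t=3$. Suppose that demands and returns are multiples of $\Delta$, where $\Delta(3-h^r_t)>1$ for all $t$. Then some optimal plan has no serviceables stock and uses only multiples of $\Delta$.*

**Proof** With the set-ups fixed, we have a minimum cost flow problem. So some optimal plan uses only multiples of $\Delta$. Suppose that $t$ is its first period with $I^s_t>0$. Some process produces at least $\Delta$ in period $t$. Postpone $\Delta$ units of this production to period $t+1$, or cancel them if $t=T$. This saves $3\Delta$ and costs at most $1+\Delta h^r_t$, a contradiction. □

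### 2.2 Branch-and-bound trees

A mixed integer program minimizes an affine function over the points $z$ of a polyhedron $P$ that have $z_j\in\mathbb Z$ for $j\in J$. Its *size* is the number of variables plus the number of inequalities. An equation counts as two inequalities.

A *tree* is a binary tree in which every internal node branches on $z_j\le u$ or $z_j\ge u+1$, for some $j\in J$ and $u\in\mathbb Z$. Each node confines the integer variables to a *box*, a set defined by lower and upper bounds on coordinates. Every vector in $\mathbb Z^J$ reaches exactly one leaf. It lies in the box of a node if and only if that leaf belongs to the node's subtree.

The *bound* of a tree is the infimum of the objective over the points of $P$ that lie in the box of some leaf. This is the lower bound that the tree certifies. Logarithms have base 2.

## 3 Combinatorial tools

### 3.1 Sending many plans to one leaf

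The next two lemmas handle many trees at once. They combine tree balancing, as in Impagliazzo et al. (1994), with passing to a large rectangle on which a query has a constant answer, as in Impagliazzo and Williams (2010).

**Lemma 2** *Let $A$ and $B$ be finite nonempty sets, with a box $W_a\subseteq\mathbb R^n$ for each $a\in A$ and a point $z_b\in\mathbb R^n$ for each $b\in B$. There are $A'\subseteq A$ and $B'\subseteq B$, each of relative size at least $1/(4n)$, such that $z_b\in W_a$ holds either for all $(a,b)\in A'\times B'$ or for none.*

**Proof** Write $W_a$ as $L(z)\le u_{a,L}$, where $L$ ranges over the $2n$ forms $\pm z_j$ and $u_{a,L}$ may be $+\infty$. Let $t_L$ be the $\lceil|B|/(4n)\rceil$-th largest of the values $L(z_b)$.

Suppose that, for some $L$, at least $|A|/(4n)$ elements $a$ have $u_{a,L}<t_L$. Take these elements and the $b$ with $L(z_b)\ge t_L$. Then no chosen point lies in a chosen box.

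Otherwise, for each $L$, delete the $a$ with $u_{a,L}<t_L$ and the $b$ with $L(z_b)>t_L$. At least half of each set remains, and every remaining point lies in every remaining box. □

Now let each $a\in A$ have a tree with at most $N$ leaves, and let each $b\in B$ have a vector in $\mathbb Z^J$, where $|J|\le S$. For each $a$ we keep a *list* of leaves of its tree. The list must contain every leaf reached by a vector of the current set $B$. Initially it contains all leaves. Put $\gamma=1/(4S)$.

**Lemma 3** *We can pass to subsets of $A$ and $B$ of relative size at least $\gamma$, and shorten every list with more than one leaf to at most two thirds of its length.*

**Proof** For a list with more than one leaf, walk down from the root, always to a child whose subtree has the most listed leaves. Stop at the first node whose subtree has at most two thirds of the list. It has more than one third. Let $W_a$ be the box of this node. For a list with one leaf, let $W_a=\mathbb R^J$.

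Apply Lemma 2. If all points are in all boxes, keep the listed leaves inside the chosen subtree. Otherwise keep those outside it. □

We call one application of Lemma 3 a *round*. Lists stay valid if $A$ and $B$ shrink further between rounds. After at most $\lceil\log_{3/2}N\rceil\le2\log N+1$ rounds, the tree of each remaining $a$ sends all remaining $b$ to one leaf.

### 3.2 Intersections of dense set families

Let $m$ be a large multiple of 16, let $k=m/4$, and let $\Sigma$ be the family of subsets of $[m]=\{1,\dots,m\}$ of size $m/2$. The *density* of $X\subseteq\Sigma$ is $|X|/|\Sigma|$. The *level* of a pair $(a,b)\in\Sigma^2$ is $|a\cap b|$. We call $a$ and $b$ *partners* if their level is $k$. A *product* is a function $f(a)g(b)$ with $f,g\ge0$.

We use the corruption lemma of Razborov (1992), in the form given by Braun et al. (2015, Lemma 4 of the arXiv version, with parameter $1/4$). Let $\Psi$ be a product with values in $[0,1]$, defined on pairs of $\ell$-subsets of a $(4\ell-1)$-set. Then, with uniform averages,

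$$\mathbb E\big[\Psi\bigm| |a\cap b|=1\big]\ \ge\ \tfrac34\,\mathbb E\big[\Psi\bigm| a\cap b=\emptyset\big]-2^{-\ell/(256\ln2)+O(\log\ell)}.\tag{1}$$

Part (i) below is a case of the theorem of Frankl and Rödl (1987). We obtain it along the way.

**Lemma 4** *There is a constant $\sigma>0$ such that the following holds for all large $m$, with $\theta=2^{-\sigma m}$. Let $X,Y\subseteq\Sigma$ have density at least $\theta$.*

*(i) $X\times Y$ contains a pair of partners.*

*(ii) No sum of at most $1/\theta$ products on $X\times Y$ is at most 1 on all pairs of level $k$ and at least 2 on all pairs of level $k+1$.*

**Proof** Put $\ell=m/16$. Fix $\kappa\in(0,1/4)$ such that the error term in (1) is at most $\varepsilon=2^{-\kappa m}$ for large $m$. Let $\sigma=\kappa^2/8$, and write $E_j$ for the average over the pairs in $\Sigma^2$ of level $j$.

We first show that every product $\Psi:\Sigma^2\to[0,1]$ satisfies

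$$E_{j'}\Psi\ge\tfrac34E_j\Psi-\varepsilon\qquad\text{for }j,j'\in[m/8,\,3m/8]\text{ with }|j-j'|=1.\tag{2}$$

Let $j'=j+1$. Choose uniformly at random disjoint sets $U,C,A_0,B_0\subseteq[m]$ of sizes $4\ell-1$, $j$, $7\ell-j$ and $7\ell-j$. They fit because $2\ell\le j\le6\ell$. For $\ell$-subsets $a',b'$ of $U$, put $a=C\cup A_0\cup a'$ and $b=C\cup B_0\cup b'$. Apply (1) in $(a',b')$ and average over the four sets. By symmetry the two averages become $E_{j+1}\Psi$ and $E_j\Psi$. The case $j'=j-1$ follows by complementing $b$, which turns level $j$ into level $m/2-j$.

Next, let $\chi$ be the indicator of $X'\times Y'$, where both sets have density at least $\theta^3$. By the inequality of Hoeffding (1963) for sampling without replacement, the level of a uniform pair differs from $k$ by more than $\kappa m/2$ with probability at most $2e^{-\kappa^2m}\le\theta^6/2$. So $E_j\chi\ge\theta^6/2$ for some $j$ with $|j-k|\le\kappa m/2$. Both $(3/4)^{\kappa m/2}$ and $\theta^6$ are at least $\varepsilon^{1/4}$. Repeated use of (2) therefore gives

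$$E_k\chi\ \ge\ \tfrac12(3/4)^{\kappa m/2}\theta^6-4\varepsilon\ \ge\ \tfrac14\sqrt\varepsilon.\tag{3}$$

This proves (i).

For (ii), suppose that $\Lambda=\sum_{i=1}^nf_i(a)g_i(b)$ is such a sum, with $1\le n\le1/\theta$. Apply Lemma 2 to the points $(g_i(b))_i$ and the boxes $\{u:f_i(a)u_i\le1\text{ for all }i\}$. We obtain $X'\subseteq X$ and $Y'\subseteq Y$ of density at least $\theta^2/4\ge\theta^3$.

By (3), $X'\times Y'$ contains a pair of level $k$. There $\Lambda\le1$, so the point lies in the box. Hence all points lie in all boxes, and each of the $n$ products is at most 1 on $X'\times Y'$. Restrict the products to $X'\times Y'$ and extend them by zero. Applying (2) to each of them, and then to $\chi$, gives

$$E_k\chi\ \ge\ E_k(\Lambda\chi)\ \ge\ \tfrac34E_{k+1}(\Lambda\chi)-n\varepsilon\ \ge\ \tfrac32E_{k+1}\chi-n\varepsilon\ \ge\ \tfrac98E_k\chi-(n+2)\varepsilon.$$

Thus $E_k\chi\le24\varepsilon/\theta$, which contradicts (3) for large $m$. □

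## 4 Time-invariant costs

### 4.1 Affine formulations

Let $T=m$. We take the costs from Theorem 1 of Retel Helmrich et al. (2010):

$$K^m_t=K^r_t=1,\qquad p^m_t=1,\qquad p^r_t=0,\qquad h^s_t=3,\qquad h^r_t=0.$$

Let $r_1=R=3T/4+1/2$ and $r_t=0$ for $t>1$. The demand vector $d$ ranges over $[1,2]^T$, and we write $d(b)=\sum_{t\in b}d_t$.

Each $b\in\Sigma$ defines a lot-for-lot policy: remanufacture $d_t$ in the periods $t\in b$, and manufacture $d_t$ in the others. The policy is feasible if and only if $d(b)\le R$. Its cost is $T+d([T]\setminus b)$.

In this section, a formulation assigns a mixed integer program to each $d$, always with the same variables and the same number of inequalities. It is *affine* if there are points $z(d,b)$, for all $d\in[1,2]^T$ and $b\in\Sigma$, with three properties:

- **(A1)** The coordinates of $z(d,b)$ in $J$ are integers that depend only on $b$.
- **(A2)** For fixed $b$, the slack of each inequality at $z(d,b)$ is an affine function of $d$, and the objective value is $T+d([T]\setminus b)$.
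- **(A3)** If $d(b)\le R$, then $z(d,b)$ satisfies all inequalities.

The natural and $(l,S,WW)$ formulations of Retel Helmrich et al. are affine. Take the set-ups of the policy and put

$$x^r_t=d_ty^r_t,\qquad x^m_t=d_ty^m_t,\qquad I^s_t=0,\qquad I^r_t=R-\sum_{u\le t}x^r_u.$$

In these formulations the demands multiply only set-up variables, so (A2) holds.

Their shortest path formulation, (16)–(25) in their paper, is affine too. In their notation, take

$$z^{sm}_{t,t}=y^m_t,\quad z^{sr}_{t,t}=y^r_t,\quad z^r_{1,t}=d_ty^r_t/R,\quad f_1=1-d(b)/R,\quad f_t=z^r_{1,t-1}\ \ (t\ge2),$$

and set all other flows to zero.

A formulation stays affine if we multiply inequalities by set-up variables or their complements and linearize. At $z(d,b)$, this multiplies a slack by a number that does not depend on $d$. We may also add any integer variables that are functions of the set-ups, with any valid demand-independent inequalities on them. Inequalities whose coefficients involve rounding or taking minima, such as flow covers, are in general not affine.

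### 4.2 The lower bound

For $a\in\Sigma$, let $d^a_t=2$ if $t\in a$, and $d^a_t=1$ otherwise.

**Theorem 5** *There is a constant $c>0$ such that the following holds for every large multiple $T$ of 16 and every affine formulation of size at most $S$, where $T\le S\le2^{cT}$. For all but a fraction $2^{-cT}$ of the $a\in\Sigma$, every tree for demands $d^a$ with at most $2^{cT/\log S}$ leaves has bound at most $\mathrm{OPT}-1/3$. If the only integer variables are the set-up variables, this holds for trees with at most $2^{cT}$ leaves.*

**Proof** We first show that $\mathrm{OPT}=7T/4$. Total demand is $3T/2$. By Lemma 1 with $\Delta=1/2$, we may assume that no serviceables are stored, so every period has a set-up. If some period has two, the cost is at least $T+1+3T/2-R>7T/4$. Otherwise the remanufactured quantity is an integer, hence at most $3T/4$, and the cost is at least $7T/4$. For policy $b$ we have

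$$R-d^a(b)=k+\tfrac12-|a\cap b|,\qquad T+d^a([T]\setminus b)=\tfrac74T-(|a\cap b|-k).\tag{4}$$

So every partner of $a$ attains $7T/4$.

Suppose that the elements of a set $A$ of density above $2^{-cT}$ all have trees of the stated size with bound above $\mathrm{OPT}-1/3$. We claim that, for small $c$, there are $X\subseteq A$ and $Y\subseteq\Sigma$ of density at least $2\theta$ such that the tree of each $a\in X$ sends all of $Y$ to one leaf.

In the general case, (A1) lets us apply Lemma 3. We need at most $2cT/\log S+1$ rounds, and each loses a factor of at most $4S\le S^3$. The final densities are at least $2^{-10cT}$, which proves the claim if $c<\sigma/10$.

If only set-up variables are integer, the policies that reach a leaf form the intersection of $\Sigma$ with a subcube of $\{0,1\}^T$. For each $a\in A$, one such intersection has density at least $2^{-cT}$. Since $|\Sigma|\ge2^T/(T+1)$, its subcube fixes at most $2cT$ coordinates. There are at most $2^{(H(2c)+2c)T}$ such subcubes, where $H$ is the binary entropy function. The most frequent one gives $X$ and $Y$, if $c$ is small.

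Remove from $X$ the elements without a partner in $Y$. By Lemma 4(i), $X$ still has density at least $\theta$.

Let $s_j(d,b)$ be the slack of inequality $j$ at $z(d,b)$. It is affine in $d$ and nonnegative on the nonempty polytope $\{d\in[1,2]^T:d(b)\le R\}$. By Farkas' lemma there is $\lambda_j(b)\ge0$ such that

$$s_j(d,b)\ge\lambda_j(b)\,(R-d(b))\qquad\text{for all }d\in[1,2]^T.\tag{5}$$

Fix $a\in X$. For any probability vector $\mu$ on $Y$, the point $\sum_b\mu_bz(d^a,b)$ lies in the box of the leaf that receives $Y$. By (4) and (5), it would satisfy all inequalities and cost at most $\mathrm{OPT}-1/3$ if

$$\sum_b\mu_b\big(|a\cap b|-k-\tfrac13\big)\ge0\quad\text{and}\quad\sum_b\mu_b\lambda_j(b)\big(k+\tfrac12-|a\cap b|\big)\ge0\ \text{ for all }j.$$

So no such $\mu$ exists. By the minimax theorem, there are $\alpha_0(a),\alpha_j(a)\ge0$ with

$$\alpha_0(a)\big(|a\cap b|-k-\tfrac13\big)+\big(k+\tfrac12-|a\cap b|\big)\sum_{j\ge1}\alpha_j(a)\lambda_j(b)<0\qquad\text{for all }b\in Y.\tag{6}$$

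Taking $b$ to be a partner of $a$ shows that $\alpha_0(a)>0$. Define

$$\Lambda(a,b)=\sum_{j\ge1}\frac{3\alpha_j(a)}{2\alpha_0(a)}\,\lambda_j(b).$$

By (6), $\Lambda<1$ on level $k$ and $\Lambda>2$ on level $k+1$. It is a sum of at most $S\le1/\theta$ products, which contradicts Lemma 4(ii). □

## 5 Cost-independent formulations

We now drop all restrictions on how a formulation uses the demands and returns. Fix these data. A *cost-independent formulation* consists of a polyhedron $P$, a set $J$ of integer variables, and an affine map $\pi$ into the space of plans. For a cost vector $C$, it minimizes $C\cdot\pi(z)$.

We need only a weak form of correctness. If a plan has $I^s_T=0$ and is the unique optimum for some nonnegative cost vector, then it must equal $\pi(z)$ for some $z\in P$ that is integer on $J$.

### 5.1 Separate set-ups

**Theorem 6** *There is a constant $c>0$ such that, for all large $T$ and all $S$ with $T\le S\le2^{c\sqrt T}$, there are integer demands and returns over $T$ periods with the following property. For every cost-independent formulation of ELSRs of size at most $S$, there is a cost vector for which $\mathrm{OPT}>0$ and every tree with at most $2^{cT/\log^2S}$ leaves has bound at most*

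$$\big(1-c/\log^4S\big)\,\mathrm{OPT}.$$

*This cost vector has $p^m_t=p^r_t=0$, $h^s_t=3$, $h^r_t\in\{0,1\}$, $K^m_t=1$ and $K^r_t\in[1/2,1]$.*

The proof takes the rest of Section 5.1. Put

$$\gamma=\frac1{4S},\qquad\varphi=\frac{\gamma^2}8,\qquad\tau=\frac{\gamma\varphi}{2S}.$$

Let $m$ be the least multiple of 16 with $\theta=2^{-\sigma m}\le\tau/(4S)$, and let $q=\lfloor T/m^2\rfloor$. Then $m=\Theta(\log S)$ and $3S+2\le1/\theta$. For small $c$ we also have $8\le q\le S$. We will show that, for some cost vector, trees with at most $2^{q/8}$ leaves leave a relative gap of at least $1/(2m^4)$. This implies the theorem.

#### 5.1.1 The instances

The horizon consists of $q$ identical *blocks* of $m^2$ periods, followed by periods without demand or returns. Each block encodes products of binary variables in one knapsack equation. Pokutta and Van Vyve (2013) use an encoding of this type.

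Label the periods of a block by the pairs $(\alpha,\beta)\in[m]^2$. Give the unordered pairs $\{\alpha,\beta\}$ with $\alpha\ne\beta$ the distinct weights $w_{\alpha\beta}=6^0,6^1,6^2,\dots$. The demands are

$$d_{(\alpha,\alpha)}=\sum_{\beta\ne\alpha}w_{\alpha\beta},\qquad d_{(\alpha,\beta)}=2w_{\alpha\beta},\qquad d_{(\beta,\alpha)}=w_{\alpha\beta}\qquad(\alpha<\beta).$$

The block receives $3\sum_{\alpha<\beta}w_{\alpha\beta}$ returns, all in its first period.

Let $y$ be a 0/1 vector indexed by the periods of a block. There are no carries in base 6. Hence the demands selected by $y$ add up to the returns of the block if and only if

$$y_{\alpha\alpha}+y_{\beta\beta}+2y_{\alpha\beta}+y_{\beta\alpha}=3\qquad\text{for all }\alpha<\beta.\tag{7}$$

For each $b\subseteq[m]$, exactly one solution $y^b$ of (7) has the indicator of $b$ on its diagonal. It satisfies $y_{\alpha\beta}=1-y_{\alpha\alpha}y_{\beta\beta}$ for $\alpha<\beta$.

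For $a\in\Sigma$, define the affine function

$$g_a(y)=k^2-(2k-1)\sum_{\alpha\in a}y_{\alpha\alpha}+2\sum_{\alpha,\beta\in a,\ \alpha<\beta}(1-y_{\alpha\beta}).$$

Direct calculation gives

$$g_a(y^b)=(|a\cap b|-k)^2,\qquad g_a(0)=5k^2-2k,\qquad g_a(y)\ge-\tfrac3{16}m^2\ \text{ for all 0/1 vectors }y.\tag{8}$$

From now on, $a$ and $b$ denote elements of $\Sigma^q$. The cost vector $C^a$ has $p^m_t=p^r_t=0$, $h^s_t=3$ and $K^m_t=1$. It has $h^r_t=1$ in the last period of each block and $h^r_t=0$ elsewhere. In block $i$, the cost $K^r_t$ equals 1 plus $m^{-2}$ times the coefficient of $y_t$ in $g_{a_i}$. Outside the blocks, $K^r_t=1$. Thus $1-1/(2m)\le K^r_t\le1$.

Let $\omega(b)$ be the lot-for-lot plan that, in block $i$, remanufactures in the periods selected by $y^{b_i}$ and manufactures in the others. It ends each block without stock. With $V=q\big(m^2-(5k^2-2k)/m^2\big)$, we have $0<V\le qm^2$ and

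$$C^a\cdot\omega(b)=V+m^{-2}\sum_{i=1}^q(|a_i\cap b_i|-k)^2.\tag{9}$$

**Lemma 7** *For every $a\in\Sigma^q$, the optimal cost under $C^a$ is $V$.*

**Proof** By (9), the value $V$ is attained. Take an optimal plan as in Lemma 1, with $\Delta=1$. Every period in a block has a set-up. Let $e$ be the number of periods in blocks with two set-ups, plus the total stock of returns at the ends of the blocks. The cost is at least $V+e+m^{-2}\sum_ig_{a_i}$, where $g_{a_i}$ is evaluated at the remanufacturing set-ups of block $i$.

Suppose that a block has no double set-up, and that no returns are carried into it or out of it. Then it satisfies (7), so $g_{a_i}\ge0$. Stocks are integers, so there are at most $2e$ other blocks. By (8), the cost is at least $V+e-2e\cdot\frac3{16}\ge V$. □

Give cost 1 to the variables that vanish in $\omega(b)$ and cost 0 to the rest. Then $\omega(b)$ is the only plan of cost zero. Hence, for any given formulation, we can fix points $z_b\in P$, integer on $J$, with $\pi(z_b)=\omega(b)$.

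#### 5.1.2 A small tree leaves half of the blocks free

We adapt the thickness method of Raz and McKenzie (1999), as developed by Göös, Pitassi and Watson (2018) and Chattopadhyay et al. (2019).

A *state* consists of a set $F\subseteq[q]$ of *free* blocks and nonempty sets $A,B\subseteq\Sigma^q$, with two properties:

- Distinct elements of $A$ differ on $F$, and so do distinct elements of $B$.
- For all $i\notin F$, $a\in A$ and $b\in B$, the sets $a_i$ and $b_i$ are partners.

For $i\in F$, an *$i$-line* of $A$ is an equivalence class of elements that agree on $F\setminus\{i\}$. Its elements have distinct $i$-th coordinates. We call $A$ *thick* if every line has at least $\tau|\Sigma|$ elements. We call it *rich* if, for each $i\in F$, it has at most $|A|/(\varphi|\Sigma|)$ $i$-lines. The same terms apply to $B$.

**Lemma 8** *Suppose that each $a\in\Sigma^q$ has a tree with at most $2^{q/8}$ leaves. Then there is a state with $|F|\ge q/2$ and with $A$ and $B$ thick, such that the tree of each $a\in A$ sends all $z_b$, $b\in B$, to one leaf.*

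**Proof** Every state has potential $\Phi=|A||B|/|\Sigma|^{2|F|}\le1$. We start with $F=[q]$ and $A=B=\Sigma^q$. These sets are thick and rich, and $\Phi=1$. We perform the rounds of Lemma 3, of which there are at most $q/4+1\le q/2$. After each round we restore both properties.

*Restoring thickness.* Let $A$ be the rich set before the round. The round keeps at least $\gamma|A|$ elements. From these, repeatedly delete any line with fewer than $\tau|\Sigma|$ elements. Each deletion empties a different line of the original $A$. So at most

$$q\cdot\frac{|A|}{\varphi|\Sigma|}\cdot\tau|\Sigma|\le\frac{\gamma|A|}2$$

elements are deleted. Treat $B$ in the same way. The round and the deletions together multiply $\Phi$ by at least $\gamma^2/4=2\varphi$.

*Restoring richness.* Suppose that $A$ and $B$ are thick and that $A$ has more than $|A|/(\varphi|\Sigma|)$ $i$-lines. The case in which $B$ is not rich is symmetric. For $v\in\Sigma$, let $B_v=\{b\in B:b_i=v\}$. Form $A_v$ by choosing, from every $i$-line that has one, one element whose $i$-th coordinate is a partner of $v$. If both sets are nonempty, then $(F\setminus\{i\},A_v,B_v)$ is a state.

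The new sets are thick. Let $j\in F\setminus\{i\}$. The $j$-line of $B$ through an element of $B_v$ lies in $B_v$. The elements of the $j$-line of $A$ through $a\in A_v$ all have $i$-th coordinate $a_i$ and lie in distinct $i$-lines. Each of these $i$-lines therefore contributes an element to the new $j$-line through $a$.

It remains to choose $v$. Fix an $i$-line of $A$. By Lemma 4(i), fewer than $\theta|\Sigma|\le\tau|\Sigma|/2$ sets have no partner among its $i$-th coordinates. Since $B$ is thick, $b_i$ has such a partner for at least half of the $b\in B$. Summing over the $i$-lines of $A$ gives

$$\sum_{v\in\Sigma}|A_v||B_v|\ \ge\ \frac{|A|}{\varphi|\Sigma|}\cdot\frac{|B|}2.$$

So the best choice of $v$ multiplies $\Phi$ by at least $1/(2\varphi)$. Repeat this step until both sets are rich.

Since $\Phi\le1$ throughout, the number of blocks removed from $F$ never exceeds the number of rounds performed. □

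#### 5.1.3 The gaps of the free blocks add up

Take the state from Lemma 8. Let $W$ be the smallest box on the integer variables that contains all $z_b$ with $b\in B$. For each $a\in A$, it is contained in the box of a leaf of the tree of $a$. The polyhedron $P\cap W$ is described by at most $3S$ inequalities.

**Lemma 9** *There are $a\in A$ and $z\in P\cap W$ with $C^a\cdot\pi(z)\le V-|F|/m^2$.*

**Proof** Renumber the blocks so that $F=\{1,\dots,n\}$. For $w\in\Sigma$, let $G_{i,w}(z)$ be $g_w$ evaluated at the remanufacturing set-ups of block $i$ in $\pi(z)$. This function is affine in $z$, and $G_{i,w}(z_b)=(|w\cap b_i|-k)^2$.

A *prefix* of length $j\le n$ is a sequence $u=(b_1,\dots,b_j)$ with $b\in B$. If $j<n$, thickness gives at least $\tau|\Sigma|$ sets $v$ for which $uv$ is a prefix. Put

$$Q_u=P\cap W\cap\operatorname{aff}\{z_b:b\in B\text{ begins with }u\}.$$

Call $u$ *good* for $a$ if some $z\in Q_u$ satisfies

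$$\sum_{i=j+1}^nG_{i,a_i}(z)\le-(n-j),\tag{10}$$

and *bad* otherwise. This depends only on $a_{j+1},\dots,a_n$. Prefixes of length $n$ are always good.

Choose $a\in A$ at random by drawing $a_n,a_{n-1},\dots,a_1$ in this order. Each is drawn uniformly from the values that are consistent with the earlier draws and with membership of $A$. By thickness, each draw has at least $\tau|\Sigma|$ options. Let $\xi_j$ be the maximum, over the prefixes of length $j$, of the probability of being bad. Then $\xi_n=0$. We claim that

$$\xi_j\le\frac{\xi_{j+1}}{1-1/(2S)}+\frac1{4S}.\tag{11}$$

Fix $u$ of length $j<n$, and let $Y$ be the set of $v$ for which $uv$ is a good prefix. This set is determined by $a_{j+2},\dots,a_n$. By Markov's inequality, except with probability at most $\xi_{j+1}/(1-1/(2S))$, at least a fraction $1/(2S)$ of the extensions of $u$ are good. Condition on values $a_{j+2},\dots,a_n$ for which this holds. Then $Y$ has density at least $\tau/(2S)\ge\theta$. Define

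$$Q'=\Big\{z\in Q_u:\sum_{i=j+2}^nG_{i,a_i}(z)\le-(n-j-1)\Big\},\qquad X=\{w\in\Sigma:G_{j+1,w}\ge-1\text{ on }Q'\}.$$

For each $v\in Y$, choose a point $z^v\in Q_{uv}$ that shows $uv$ to be good. It lies in $Q'$. It is also an affine combination of points $z_b$ with $b_{j+1}=v$. Therefore

$$1+G_{j+1,w}(z^v)=1+(|w\cap v|-k)^2\qquad\text{for all }w\in\Sigma.\tag{12}$$

The polyhedron $Q'$ is cut out of an affine subspace by at most $3S+1$ inequalities. For $w\in X$, Farkas' lemma expresses $1+G_{j+1,w}$ on that subspace as a nonnegative combination of their slacks and the constant 1. Evaluating at the points $z^v$ shows that (12) is a sum of at most $3S+2\le1/\theta$ products on $X\times Y$. It equals 1 on level $k$ and 2 on level $k+1$. By Lemma 4(ii), $X$ has density less than $\theta$.

So $a_{j+1}\in X$ has conditional probability at most $\theta/\tau\le1/(4S)$. If $a_{j+1}\notin X$, then some point of $Q'$ satisfies (10). This proves (11).

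Since $n\le S$ and $(1-1/(2S))^S\ge1/2$, (11) gives $\xi_0\le2n/(4S)\le1/2$. Hence the empty prefix is good for some $a\in A$. By (9) and the definition of a state, the identity

$$C^a\cdot\pi(z)=V+m^{-2}\sum_{i=1}^nG_{i,a_i}(z)$$

holds at every $z_b$ with $b\in B$. It therefore holds on their affine hull. The point given by (10) for the empty prefix has cost at most $V-n/m^2$. □

**Proof of Theorem 6** Suppose that every $C^a$ has a tree with at most $2^{q/8}$ leaves and bound above $(1-1/(2m^4))V$. By Lemmas 8 and 9, one of these trees has bound at most $V-q/(2m^2)$. Since $V\le qm^2$, this is a contradiction. Finally, $V=\mathrm{OPT}$ by Lemma 7, $q\ge T/(2m^2)$, and $m=\Theta(\log S)$. □

The proof also allows the formulation to be selected, after the costs are known, from at most $S$ cost-independent formulations of size at most $S$. An example of such a selection is the choice of window lengths from the time between orders. Restricting $A$ to the most frequent selection acts as one extra round, and $q/4+2\le q/2$.

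### 5.2 Joint set-ups

**Theorem 10** *Theorem 6, without its last sentence, also holds for ELSRj.*

**Proof** Build the instances of Section 5.1.1 for $\lfloor T/2\rfloor$ periods. Split period $t$ into periods $2t-1$ and $2t$, as in Theorem 3 of Retel Helmrich et al. (2010). The first has returns $r_t$, set-up cost $K^r_t$ and no holding costs. The second has demand $d_t$, set-up cost $K^m_t$ and the holding costs of period $t$. Manufacturing in the first and remanufacturing in the second cost $T$ per unit, and the other unit costs are zero. If $T$ is odd, add an empty period.

Some optimal plan is integer. It avoids the two expensive options, because $V<T$. Plans that avoid them correspond to ELSRs plans of the same cost, so the optimum is still $V$.

The image of $\omega(b)$ is again the only zero-cost plan when its vanishing variables are given cost 1 and the others cost 0. Equation (9) holds for these images. Sections 5.1.2 and 5.1.3 now apply unchanged, with $y_{2t-1}$ in the role of $y^r_t$ and a smaller constant $c$. □

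Branching on all set-up variables of the natural formulation solves either problem with at most $4^T$ leaves. Taking $S$ polynomial in $T$ gives the following comparison.

**Corollary 11** *For ELSRs and ELSRj, every polynomial-size family of cost-independent formulations needs trees with $2^{\Omega(T/\log^2T)}$ leaves in the worst case. Such a family therefore improves the worst-case exponent of complete enumeration by a factor of at most $O(\log^2T)$.*

## 6 Conclusion and further research

Reformulations of lot-sizing with remanufacturing can be very effective in practice. Under variable branching, however, no compact cost-independent formulation avoids nearly exponential trees in the worst case. For affine formulations of ELSRs, which include the shortest path formulation, this happens already with time-invariant costs and demands of 1 and 2.

These bounds concern the solution method, since the optimal values of our instances are known explicitly. They cover cutting planes from a fixed pool, provided that the formulation with the whole pool added meets the hypotheses. They do not cover unrestricted cut generation, branching on general disjunctions, or solving independent blocks in separate trees. A substantially better worst case for a compact formulation would need such a device, or constraints that depend on the costs in an essential way.

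Three questions remain. Can the factor $\log^2S$ in the exponent of Theorem 6 be removed? Does a nearly linear exponent hold for general split disjunctions? And can Theorem 5 be extended to slacks that are piecewise linear in the demands, so as to include flow covers?
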